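# A Short Proof of the Characterization of Exact Continuous Penalties for ℓ₂-ℓ₀ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soubies, Blanc-Féraud and Aubert characterized the separable continuous penalties that can replace the ℓ₀ pseudo-norm in regularized least squares without changing the global minimizers or creating local ones. We give a short, self-contained proof of both directions of their theorem. Global minimizers are handled by one rounding identity, applied to the relaxed and the original functional alike. The necessity of the curvature conditions is obtained by subtracting a chord from the penalty. The proof uses no generalized gradients, no convex envelopes and no earlier results on minimizers. It also gives slightly more: continuity is the only regularity required, and the condition for preserving global minimizers is necessary for each fixed matrix.

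**Key words** ℓ₀-regularized least squares, exact relaxation, CEL0 penalty, global minimizers, local minimizers, rounding

## 1 Introduction

The subject of this note is the functional

$$G_{\ell_0}(x):=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0,\qquad x\in\mathbb R^N, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ has nonzero columns, $d\in\mathbb R^M$, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$. Since the last term is discontinuous, (1) is often replaced by

$$\tilde G(x):=\tfrac12\|Ax-d\|^2+\Phi(x),\qquad \Phi(x):=\sum_{i=1}^N\phi_i(x_i), \tag{2}$$

with continuous functions $\phi_i:\mathbb R\to\mathbb R$ that do not depend on $d$. The relaxation is *exact* if, for every $d$,

$$\arg\min\tilde G=\arg\min G_{\ell_0}, \tag{P1}$$

$$\text{every local minimizer of }\tilde G\text{ is a local minimizer of }G_{\ell_0}. \tag{P2}$$

Nikolova [6] described the minimizers of (1). Soubies, Blanc-Féraud and Aubert introduced the CEL0 relaxation in [7]. In [8] they found necessary and sufficient conditions on piecewise $C^2$ penalties for (P1), and for (P1) and (P2) together. Their proof of necessity goes through Clarke's generalized gradient and a case analysis of one-sided derivatives. Their proof of sufficiency imports the theorem of [7] on global minimizers of the CEL0 functional, together with three results of [6].

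Later works established exactness in other settings. Carlsson [2, Theorem 5.3] treated quadratic envelopes with parameter larger than $\|A\|^2$. Essafri, Calatroni and Soubies [4, Theorem 9] treated Bregman relaxations under a coordinatewise strict concavity condition; see also [3, Theorem 3.2] and [5]. These are sufficient conditions for particular families. They do not give necessity, and they do not cover penalties such as Capped-ℓ₁ or SCAD, for which only (P1) is available. We know of no proof of the full characterization other than the one in [8].

**Contributions and outline** We reprove the full characterization of [8], stated here as Theorem 9, using only one-variable calculus and linear least squares. Section 2 derives the conditions from two properties of a scalar problem. In particular, Lemma 2 replaces the case analysis of [8, Appendix A]. Section 3 deduces necessity for (P2). Section 4 treats arbitrary matrices. There, the main simplification is that the ℓ₀ penalty itself satisfies the condition for (P1), so that a single rounding lemma confines the minimization of both functionals to a set on which they are equal.

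Several ingredients come from earlier work. The test datum at the threshold in Lemma 1 is used in [8]. The rounding identity expresses the fact, known from [7], that the CEL0 functional is affine in each coordinate between zero and the threshold. Moving to the better endpoint of a segment is a standard device in discrete optimization (see, e.g., [1]), and subtracting a chord is a classical way to test concavity. The proof of Theorem 8 is not new: it combines the coordinatewise concavity argument of [8] with the minorant argument of [2].

**Notations and definitions** We write:

- $a_i$ for the $i$th column of $A$, and $e_i$ for the $i$th standard basis vector of $\mathbb R^N$;
- $x^{(i)}:=x-x_ie_i$ and $F(x):=\frac12\|Ax-d\|^2$;
- $\tau_i:=\sqrt{2\lambda}/\|a_i\|$, so that $\frac12\|a_i\|^2\tau_i^2=\lambda$.

Local minimizers need not be strict. Adding constants to the $\phi_i$ affects neither (P1) nor (P2), so we assume throughout that

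$$\phi_i(0)=0. \tag{3}$$

On $[-\tau_i,\tau_i]$, the CEL0 penalty of [7] is

$$\psi_i(u):=\lambda-\tfrac12\|a_i\|^2(|u|-\tau_i)^2=\lambda\theta(2-\theta),\qquad\theta=|u|/\tau_i. \tag{4}$$

The first condition on $\phi_i$ is

$$\phi_i(u)=\lambda\ \text{ for }|u|\ge\tau_i,\qquad \phi_i(u)>\psi_i(u)\ \text{ for }0<|u|<\tau_i. \tag{C1}$$

It implies $\phi_i\ge0$. Under (C1), let $(\beta_i^-,\beta_i^+)$ be the smallest open interval outside which $\phi_i=\lambda$. By continuity and (3), $-\tau_i\le\beta_i^-<0<\beta_i^+\le\tau_i$. With $h_i(u):=\phi_i(u)+\frac12\|a_i\|^2u^2$, the second condition is

$$\begin{cases}\phi_i\text{ is concave on }(-\infty,0]\text{ and on }[0,+\infty),\\ h_i\text{ is strictly concave on }[\beta_i^-,0]\text{ and on }[0,\beta_i^+].\end{cases} \tag{C2}$$

Proposition 4 and Remark 10 check that these are the conditions of [8].

## 2 One dimensional analysis

In this section we fix $i$, drop it from the notation, and put $a=\|a_i\|$. For $z\in\mathbb R$, let

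$$g_z(u):=\frac{a^2}{2}(u-z)^2+\phi(u). \tag{5}$$

Thus $g_z(u)=\tilde G(ue_i)$ when $d=za_i$.

**Lemma 1** (global minimizers force (C1)). *Suppose that $\arg\min g_z=\{z\}$ for $|z|>\tau$ and $\arg\min g_z=\{0,z\}$ for $|z|=\tau$. Then $\phi$ satisfies (C1).*

*Proof.* For $z=\pm\tau$, the minimum of $g_z$ is $g_z(0)=\lambda$. Hence $\phi(z)=g_z(z)=\lambda$. Moreover $g_z(u)>\lambda$ for $u$ strictly between $0$ and $z$, which is the inequality $\phi(u)>\psi(u)$.

For $|u|,|z|\ge\tau$, the inequalities $g_z(z)\le g_z(u)$ and $g_u(u)\le g_u(z)$ give

$$|\phi(u)-\phi(z)|\le\frac{a^2}{2}(u-z)^2.$$

So $\phi$ has derivative zero outside $[-\tau,\tau]$, and it equals $\phi(\pm\tau)=\lambda$ there. □

The next lemma uses two elementary facts.

- **(E1)** If $f$ is continuous, $p<w<q$ and $f(w)\le\min\{f(p),f(q)\}$, then $f$ has a local minimizer in $(p,q)$. Indeed, if its minimum over $[p,q]$ is attained at an endpoint, it is also attained at $w$.
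- **(E2)** A concave function on $[0,+\infty)$ that is eventually constant is nondecreasing, because its slopes are nonincreasing and eventually zero.

**Lemma 2** (local minimizers force (C2)). *Suppose that $\phi$ satisfies (C1) and that, for every $z\in\mathbb R$, all local minimizers of $g_z$ lie in $\{0,z\}$. Then $\phi$ satisfies (C2).*

*Proof.* The hypotheses also hold for $u\mapsto\phi(-u)$, so it is enough to work on $[0,+\infty)$.

Suppose that $\phi$ is not concave there. Then a point of its graph lies strictly below a chord. So there are $0\le p<w<q$ and $m\in\mathbb R$ such that $f(u):=\phi(u)-mu$ satisfies $f(w)<\min\{f(p),f(q)\}$. As this inequality is strict, we may perturb $m$ and assume $m\ne0$. By (E1), $f$ has a local minimizer $v\in(p,q)$. Then $v$ is also a local minimizer of

$$u\mapsto f(u)+\frac{a^2}{2}(u-v)^2=g_z(u)+\text{const},\qquad z:=v+\frac m{a^2}.$$

Since $v\notin\{0,z\}$, this is a contradiction. Hence $\phi$ is concave on $[0,+\infty)$. By (E2) and the minimality of $\beta^+$, we have $\phi<\lambda$ on $[0,\beta^+)$.

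Suppose now that $h$ is not strictly concave on $[0,\beta^+]$. Then there are $0\le p<w<q\le\beta^+$ such that $h(w)$ lies on or below the chord of $h$ over $[p,q]$. Write the slope of this chord as $a^2z$. Since $g_z(u)=h(u)-a^2zu+\text{const}$, we get $g_z(w)\le g_z(p)=g_z(q)$. By (E1), $g_z$ has a local minimizer in $(p,q)$, and by hypothesis this minimizer is $z$. In particular $0<z<\beta^+$, so

$$c:=\frac{\lambda-\phi(z)}{\beta^+-z}>0.$$

Concavity gives $\phi(z-\varepsilon)\le\phi(z)-c\varepsilon$ for $0<\varepsilon<z$. Therefore

$$g_z(z-\varepsilon)-g_z(z)\le\frac{a^2}{2}\varepsilon^2-c\varepsilon<0$$

for all small $\varepsilon>0$, which contradicts the local minimality of $z$. □

The rest of this section serves only to put (C2) in the form used in [8], where the following regularity is assumed.

**Assumption 3.** *The function $\phi$ is $C^2$ outside a finite set $B$. At each $u\in B$, the one-sided limits $\phi'(u-)$ and $\phi'(u+)$ exist and are finite and distinct.*

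**Proposition 4** (differential form of (C2)). *Under Assumption 3 and (C1), condition (C2) is equivalent to the pair of conditions*

$$\phi'(u-)>\phi'(u+)\quad\text{for all }u\in B\setminus\{0\}, \tag{6a}$$

$$\phi''\le-a^2\ \text{ on }(\beta^-,\beta^+)\setminus B,\ \text{ with strict inequality on a dense subset.} \tag{6b}$$

*Proof.* We have $0\in B$, because $\phi(0)=0$ and $\phi(u)\ge\psi(u)\ge\lambda|u|/\tau$ near $0$. Recall that a continuous, piecewise $C^1$ function is concave (strictly concave) on an interval exactly when its derivative, where defined, is nonincreasing (strictly decreasing) in the interior.

Assume (C2). The jumps of $\phi'$ away from the origin are nonzero by Assumption 3 and downward by concavity, which is (6a). Strict concavity shows that $h''=\phi''+a^2$ is nonpositive on $(\beta^-,\beta^+)\setminus B$ and vanishes identically on no subinterval, which is (6b).

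Conversely, (6b) makes $h'$ strictly decreasing on each component of $(\beta^-,\beta^+)\setminus B$. As $\phi$ is constant outside $(\beta^-,\beta^+)$, it also makes $\phi'$ nonincreasing on each component of $\mathbb R\setminus B$. By (6a), the jumps of $\phi'$ and $h'$ away from the origin are downward. This gives (C2). □

## 3 When a column of $A$ is orthogonal to the others

For such a column, the local minimizers of $g_z$ give local minimizers of $\tilde G$.

**Theorem 5** (necessary condition for (P2)). *Suppose that every $\phi_j$ satisfies (C1) and that (P2) holds for all $d$. If $a_i$ is orthogonal to the other columns of $A$, then $\phi_i$ satisfies (C2).*

*Proof.* Let $z\in\mathbb R$ and $d=za_i$. By orthogonality and $\Phi\ge0$,

$$\tilde G(x)=g_z(x_i)+\tfrac12\|Ax^{(i)}\|^2+\Phi(x^{(i)})\ge g_z(x_i),$$

with equality when $x^{(i)}=0$. So if $v\ne0$ is a local minimizer of $g_z$, then $ve_i$ is a local minimizer of $\tilde G$, and hence of $G_{\ell_0}$. Since

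$$G_{\ell_0}(ue_i)=\lambda+\tfrac12\|a_i\|^2(u-z)^2\qquad\text{for }u\ne0, \tag{7}$$

this forces $v=z$. Lemma 2 now applies. □

## 4 The case of an arbitrary matrix

From now on, $A$ is any matrix with nonzero columns. Under (C1), the functionals $\tilde G$ and $G_{\ell_0}$ agree on

$$S:=\{x\in\mathbb R^N:\ \text{for each }i,\ x_i=0\text{ or }|x_i|\ge\tau_i\}.$$

**Lemma 6** (rounding). *Let the $\phi_i$ be any functions, continuous or not, that satisfy (3) and (C1). For every $d$ and every $x\notin S$, there is $y\in S$ with $\tilde G(y)<\tilde G(x)$.*

*Proof.* Choose $i$ with $0<|x_i|<\tau_i$, and write $x_i=\theta t$ with $t=\pm\tau_i$ and $0<\theta<1$. Put $y^0=x^{(i)}$ and $y^1=x^{(i)}+te_i$. The quadratic polynomial $s\mapsto F(x^{(i)}+ste_i)$ has leading coefficient $\frac12\|a_i\|^2\tau_i^2=\lambda$. Also $\phi_i(0)=0$ and $\phi_i(t)=\lambda$. Hence

$$\begin{aligned}F(x)&=(1-\theta)F(y^0)+\theta F(y^1)-\lambda\theta(1-\theta),\\ \Phi(x)&=(1-\theta)\Phi(y^0)+\theta\Phi(y^1)+\phi_i(x_i)-\lambda\theta.\end{aligned}$$

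Adding these and using (4), we obtain

$$\tilde G(x)=(1-\theta)\tilde G(y^0)+\theta\tilde G(y^1)+\big[\phi_i(x_i)-\psi_i(x_i)\big]. \tag{8}$$

The bracket is positive by (C1). So one of $y^0,y^1$ has a strictly smaller value than $x$. Its $i$th entry is $0$ or $\pm\tau_i$, and its other entries are those of $x$. After at most $N$ such steps we reach $S$. □

**Theorem 7** (global minimizers). *For any fixed $A$, property (P1) holds for all $d$ if and only if every $\phi_i$ satisfies (C1). In that case the minima of $\tilde G$ and $G_{\ell_0}$ are attained and are equal.*

*Proof.* **(C1) ⇒ (P1).** The function equal to $0$ at the origin and to $\lambda$ elsewhere also satisfies (3) and (C1). So Lemma 6 applies to $G_{\ell_0}$ as well as to $\tilde G$. Each functional therefore has the same infimum and the same minimizers over $\mathbb R^N$ as over $S$. Since they agree on $S$, (P1) holds and the infima are equal.

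For attainment, choose for each $\omega\subseteq\{1,\dots,N\}$ a least squares minimizer $x^\omega$ of $F$ among the vectors vanishing outside $\omega$. If $x$ has support $\omega$, then $G_{\ell_0}(x)\ge G_{\ell_0}(x^\omega)$. So the best of the finitely many $x^\omega$ minimizes $G_{\ell_0}$, and hence $\tilde G$.

**(P1) ⇒ (C1).** Fix $i$ and take $d=za_i$ with $|z|\ge\tau_i$. Then $G_{\ell_0}(0)=\frac12\|a_i\|^2z^2\ge\lambda$, and $G_{\ell_0}(x)\ge\lambda$ for all $x\ne0$. Formula (7) does not use orthogonality. It shows that $\min G_{\ell_0}=\lambda$, and that the global minimizers on the axis $\mathbb Re_i$ are exactly $ze_i$ and, if $|z|=\tau_i$, the origin. By (P1), these are also the global minimizers of $\tilde G$ that lie on this axis. Since $\tilde G(ue_i)=g_z(u)$, Lemma 1 applies. □

**Theorem 8** (local minimizers). *Suppose that every $\phi_i$ satisfies (C1) and (C2). Then (P2) holds for all $d$, and $\tilde G(\hat x)=G_{\ell_0}(\hat x)$ at every local minimizer $\hat x$ of $\tilde G$.*

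*Proof.* The function $u\mapsto\tilde G(\hat x^{(i)}+ue_i)$ differs from $h_i$ by an affine function. It is thus strictly concave on $(\beta_i^-,0)$ and on $(0,\beta_i^+)$, and has no local minimizer in either interval. So for each $i$, either $\hat x_i=0$ or $\phi_i(\hat x_i)=\lambda$. This gives $\tilde G(\hat x)=G_{\ell_0}(\hat x)$.

By (E2) and its mirror image, $\phi_i\le\lambda$, so $\tilde G\le G_{\ell_0}$ everywhere. For $x$ near $\hat x$ we conclude that

$$G_{\ell_0}(x)\ge\tilde G(x)\ge\tilde G(\hat x)=G_{\ell_0}(\hat x).\qquad\square$$

We can now state the complete characterization.

**Theorem 9** (necessary and sufficient conditions for exactness). *Fix $\lambda>0$ and positive values for the column norms $\|a_1\|,\dots,\|a_N\|$. Let the $\phi_i$ be continuous with $\phi_i(0)=0$. The following are equivalent:*

1. *(P1) and (P2) hold for all $d$, for every matrix with these column norms;*
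2. *(P1) and (P2) hold for all $d$, for some matrix with orthogonal columns of these norms;*
3. *every $\phi_i$ satisfies (C1) and (C2).*

*Under Assumption 3, (C2) may be replaced by (6a) and (6b). The equivalences remain true when (P2) and (C2) are both deleted.*

*Proof.* For 1 ⇒ 2, take a diagonal matrix. For 2 ⇒ 3, apply Theorem 7 and then Theorem 5. For 3 ⇒ 1, apply Theorems 7 and 8. The last two assertions follow from Proposition 4 and Theorem 7. □

**Remark 10.** *The results above contain [8, Theorems 7, 9, 13 and 18] and the necessity statements of [8, Sections 3 and 4]. The conventions differ in two ways.*

*First, [8] fixes the additive constant by requiring $\min\tilde G=\min G_{\ell_0}$, and lists (3) as its condition (46a). Under (P1), that requirement at $d=0$ reads $\Phi(0)=0$. Subtracting $\phi_i(0)$ from each $\phi_i$ then leaves $\Phi$ unchanged and gives (3). Conversely, under (3) and (C1), Theorem 7 gives equality of the minima.*

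*Second, conditions (46b) and (46c) of [8] ask for some interval $(\beta^-,\beta^+)\subseteq(-\tau_i,\tau_i)$ containing $0$, with $\phi_i=\lambda$ outside it and $\phi_i>\psi_i$ at its nonzero points. As $\psi_i<\lambda$ on $(-\tau_i,\tau_i)$, this is equivalent to (C1). Conditions (46d) and (46e) are (6a) and (6b) for that interval. The latter prevents $\phi_i$ from being constant on a subinterval, so the interval is then our $(\beta_i^-,\beta_i^+)$.*

**Remark 11.** *Unlike (C1), condition (C2) is not necessary for each fixed matrix, so orthogonality cannot simply be dropped from Theorem 5. Take $A=(1\ \ 1)$, $\lambda=\frac12$ and*

$$\phi_1(u)=\min\{3|u|,\tfrac12\},\qquad\phi_2(u)=\tfrac12-2\big(\max\{\tfrac12-|u|,0\}\big)^2.$$

*Both functions satisfy (C1). The second satisfies (C2) and is $2$-Lipschitz, while the first violates (C2). If $0<|x_1|<\frac16$, moving $x_1$ towards $0$ by a small $\varepsilon$ with $x_1+x_2$ fixed lowers $\tilde G$ by at least $\varepsilon$. So every local minimizer has $\hat x_1=0$ or $\phi_1(\hat x_1)=\lambda$. Since $\phi_1\le\lambda$, the rest of the proof of Theorem 8 applies, and (P2) holds for all $d$.*

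## 5 Conclusion

The characterization of exact continuous penalties rests on two elementary arguments. Identity (8) shows that the excess of a penalty over CEL0 is the average gain from rounding one coordinate, which settles the preservation of global minimizers. Subtracting a chord turns any failure of the concavity conditions into a spurious local minimizer of the scalar problem, which shows that these conditions are necessary. Neither argument needs smoothness, so the theorem of Soubies, Blanc-Féraud and Aubert holds, in the form (C1)–(C2), for all continuous separable penalties.
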